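# AN ELEMENTARY PROOF THAT SPARSE SOS ELIMINATION IS A PARTIAL FACIAL REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The elimination method of Kojima, Kim and Waki deletes blocks of monomials that cannot occur in an SOS representation of a polynomial. Waki and Muramatsu showed that each deletion can be realized by one iteration of a facial reduction algorithm. We give a short proof of their theorem for blocks of any size. The reducing matrix is an explicit weighted sum with one constraint matrix per deleted monomial, and it is verified using only $2\times2$ principal minors and the parallelogram law.

Key words: Facial Reduction, Semidefinite Programming, Sums of Squares.

## 1. INTRODUCTION

Whether a polynomial is a sum of squares (SOS) can be decided by a semidefinite program (SDP) whose matrix variable is indexed by monomials. For a sparse polynomial, many of these monomials may be useless. Kojima *et al.* [5] gave a procedure that repeatedly deletes a block $B$ of useless exponents. Following [12], we refer to it as the *elimination method for a sparse SOS polynomial* (EMSSOSP).

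The facial reduction algorithm (FRA) of Borwein and Wolkowicz [3], simplified by Pataki [7], also shrinks an SDP. In each iteration, it cuts the current cone with the hyperplane orthogonal to a *reducing matrix*. The main theorem of Waki and Muramatsu [12, Theorem 3.3] says that FRA can reproduce any run of EMSSOSP, with one iteration per block. They extended this connection to polynomial optimization problems in [13].

The case of a single exponent is easy. One constraint then states that a diagonal entry is zero, and the matrix of that constraint is a reducing matrix. Such zero diagonal entries are used by Löfberg [6] and Seiler *et al.* [11]; a related facial reduction based on polyhedral approximations is developed in [8] and [4, Section 6.4]. However, diagonal reducing matrices cannot always delete a block in one iteration (Example 3.5).

For a general block, the proof in [12] weights the constraints indexed by $B+B$ with moments of Lebesgue measure and shows that the moment matrix is positive definite. It then follows the block forms of the reducing matrices, the faces and their dual cones through an induction. It also uses a support inclusion that comes from the correctness of EMSSOSP.

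In this paper, we show that a weighted sum of the single-exponent matrices already handles any block. One estimate proves that this sum is a reducing matrix and identifies the new face. We need no integrals, no matrix factorization, no description of dual cones and no prior result on EMSSOSP. The polynomial need not be SOS. The proof rests on two facts: a positive semidefinite matrix $V$ satisfies

$$|V_{\beta,\gamma}|\le\sqrt{V_{\beta,\beta}V_{\gamma,\gamma}},\tag{1}$$

and the Euclidean norm satisfies

$$\|\beta+\delta\|^2+\|\beta-\delta\|^2=2\|\beta\|^2+2\|\delta\|^2.\tag{2}$$

The idea of forcing positivity by rapidly growing weights is not new. It is classical in the moment problem [2], and it appears in tropical descriptions of semidefinite cones; see [14] and, closest to our use, [1, Lemma 2.15]. Our contribution is its application to EMSSOSP. We do not rely on the results of these papers. In Appendix A, we also give a short proof of the secondary result of [12], on the choice of the initial set.

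Throughout, $\mathbb N=\{0,1,2,\dots\}$. For a finite set $G$, we write $\mathbb S^G$ for the real symmetric matrices indexed by $G$, and $\mathbb S^G_+$ for the positive semidefinite ones. We put $W\bullet V=\sum_{\beta,\gamma}W_{\beta,\gamma}V_{\beta,\gamma}$. The dual of a cone $\mathcal F$ is $\mathcal F^*=\{W\mid W\bullet V\ge0\text{ for all }V\in\mathcal F\}$. Sums of sets are Minkowski sums, and $\beta\pm\delta\in K$ means that both points lie in $K$.

## 2. THE ELIMINATION METHOD

Let $f=\sum_\alpha f_\alpha x^\alpha$ be a real polynomial in $n$ variables, with support $F=\{\alpha\mid f_\alpha\ne0\}$. For a nonempty finite set $G\subseteq\mathbb N^n$, put $u_G(x)=(x^\beta:\beta\in G)$. SOS representations of $f$ with exponents in $G$ are obtained by factoring the solutions of

$$f(x)=u_G(x)^TVu_G(x),\qquad V\in\mathbb S^G_+.\tag{3}$$

We call a triplet $(B,H,K)$ of nonempty finite subsets of $\mathbb N^n$ *admissible* if

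$$K=B\cup H,\qquad(B+B)\cap F=\emptyset,\qquad(B+B)\cap(K+H)=\emptyset.\tag{4}$$

**Algorithm 2.1.** (*EMSSOSP($G$); [5], as formulated in [12]*)

**Step 1:** Start with $i=0$ and $G^0=G$.

**Step 2:** Choose an admissible triplet $(B^i,H^i,G^i)$. If there is none, output $G^*=G^i$.

**Step 3:** Put $G^{i+1}=H^i$, increase $i$ by one, and repeat Step 2.

We use only a small part of (4). Let $(B,H,K)$ be admissible, $\beta\in B$ and $\beta\pm\delta\in K$. The sum of these two points is $2\beta\in B+B$, which is not in $K+H$. Hence neither point lies in $H$. Taking $\delta=0$ gives $H=K\setminus B$, and we obtain

$$\text{for every }\beta\in B:\qquad f_{2\beta}=0,\quad\text{and}\quad\beta\pm\delta\in K\ \Longrightarrow\ \beta\pm\delta\in B.\tag{5}$$

Let $F^e=F\cap2\mathbb N^n$ and $\bar G=\frac12\operatorname{conv}(F^e)\cap\mathbb N^n$. The method in [5] starts from $\bar G$, a choice justified by Reznick [9]. The next theorem shows that $\bar G$ need not be computed.

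**Theorem 2.2.** (*Theorem 2.5 in [12]*) *Let $f$ be a nonzero SOS polynomial. Then all runs of EMSSOSP($G$), over all finite sets $G$ with $\bar G\subseteq G\subseteq\mathbb N^n$, have the same output.*

This theorem is not used in Section 3. Its proof is in Appendix A.

## 3. FRA AND ITS RELATIONSHIP WITH EMSSOSP

**3.1. The facial reduction algorithm.** Consider an SDP with feasible region $\mathcal A\cap\mathbb S^G_+$, where

$$\mathcal A=\Big\{C-\sum_{j=1}^ky_jA_j\ \Big|\ y\in\mathbb R^k\Big\},\qquad C,A_1,\dots,A_k\in\mathbb S^G.\tag{6}$$

Put $\mathcal L=\{W\in\mathbb S^G\mid C\bullet W\le0,\ A_j\bullet W=0\ (j=1,\dots,k)\}$. We use the same version of FRA as [12].

**Algorithm 3.1.** (*FRA*)

**Step 1:** Start with $i=0$ and $\mathcal F_0=\mathbb S^G_+$.

**Step 2:** Choose $W_{i+1}\in(\mathcal L\cap\mathcal F_i^*)\setminus\operatorname{span}(W_1,\dots,W_i)$. If there is none, output $\mathcal F_i$.

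**Step 3:** If $C\bullet W_{i+1}<0$, report infeasibility and stop.

**Step 4:** Put $\mathcal F_{i+1}=\mathcal F_i\cap\{W_{i+1}\}^\perp$, increase $i$ by one, and repeat Step 2.

The span of the empty set is $\{O\}$. A matrix $W$ orthogonal to every element of $\mathcal A$ has $C\bullet W=0$ and $A_j\bullet W=0$ for all $j$. It therefore lies in $\mathcal L$ and does not cause a stop in Step 3.

**3.2. EMSSOSP as a partial run of FRA.** For $\alpha\in G+G$, let $E_\alpha\in\mathbb S^G$ have $(\beta,\gamma)$ entry $1$ if $\beta+\gamma=\alpha$, and $0$ otherwise. The SDP associated with (3) is

$$\sup\ 0\quad\text{subj. to}\quad E_\alpha\bullet V=f_\alpha\ \ (\alpha\in G+G),\qquad V\in\mathbb S^G_+.\tag{7}$$

From now on, $\mathcal A$ is the set of symmetric matrices satisfying the equations in (7). These equations involve disjoint nonempty sets of entries, so $\mathcal A$ is nonempty and can be written in the form (6).

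For $K\subseteq G$, we define the face

$$\mathcal F(K)=\{V\in\mathbb S^G_+\mid V_{\gamma,\gamma}=0\text{ for all }\gamma\in G\setminus K\}
=\left\{\begin{pmatrix}\tilde V&O\\O&O\end{pmatrix}\ \middle|\ \tilde V\in\mathbb S^K_+\right\}.$$

The two descriptions agree by (1). The following lemma treats one deletion.

**Lemma 3.2.** *Let $(B,H,K)$ be admissible with $K\subseteq G$. Put $m=\#(B)$, $t=m^2$ and*

$$W=\sum_{\beta\in B}t^{\|\beta\|^2}E_{2\beta}.\tag{8}$$

*Then $W$ is orthogonal to every element of $\mathcal A$, $W\in\mathcal F(K)^*$, and $\mathcal F(K)\cap\{W\}^\perp=\mathcal F(H)$.*

*Proof:* For $V\in\mathcal A$ and $\beta\in B$, we have $E_{2\beta}\bullet V=f_{2\beta}=0$ by (5). This gives the first assertion.

Now let $V\in\mathcal F(K)$ and $\mu=\max_{\beta\in B}t^{\|\beta\|^2}V_{\beta,\beta}\ge0$. Since $V$ vanishes outside $K\times K$, (5) gives

$$W\bullet V=\sum_{\beta\in B}\ \sum_{\delta\in\mathbb Z^n:\ \beta\pm\delta\in B}t^{\|\beta\|^2}V_{\beta+\delta,\beta-\delta}.\tag{9}$$

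By (1), the definition of $\mu$ and (2), every term satisfies

$$t^{\|\beta\|^2}|V_{\beta+\delta,\beta-\delta}|\ \le\ \mu\,t^{\|\beta\|^2-\frac12\|\beta+\delta\|^2-\frac12\|\beta-\delta\|^2}\ =\ \mu\,t^{-\|\delta\|^2}.\tag{10}$$

The terms with $\delta=0$ are nonnegative, and one of them equals $\mu$. The other terms occupy distinct off-diagonal positions of $B\times B$, so there are at most $m^2-m$ of them. Each is at least $-\mu/t$ by (10). Therefore

$$W\bullet V\ \ge\ \mu-(m^2-m)\frac{\mu}{m^2}\ =\ \frac{\mu}{m}.$$

Thus $W\bullet V>0$ if $\mu>0$, while $W\bullet V=0$ if $\mu=0$ by (9) and (10). Finally, $\mu=0$ means exactly that $V\in\mathcal F(K\setminus B)=\mathcal F(H)$. $\square$

We can now prove the main theorem. It is Theorem 3.3 of [12], without the assumption that $f$ has an SOS representation with exponents in $G$.

**Theorem 3.3.** *Let $f$ be a real polynomial and let $G\subseteq\mathbb N^n$ be finite and nonempty. Suppose that a run of EMSSOSP($G$) chooses the triplets $(B^i,H^i,G^i)$, $i=0,\dots,s-1$, and outputs $G^*=G^s$. Then FRA for SDP (7) has a run whose first $s$ iterations generate*

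$$\mathcal F_{i+1}=\mathcal F(H^i)\qquad(i=0,\dots,s-1).$$

*In particular, $\mathcal F_s=\mathcal F(G^*)$.*

*Proof:* We have $\mathcal F_0=\mathcal F(G^0)$. Suppose that FRA has reached $\mathcal F_i=\mathcal F(G^i)$ with $i<s$, and let $W_{i+1}$ be the matrix (8) for $(B^i,H^i,G^i)$. By Lemma 3.2,

$$W_{i+1}\in\mathcal L\cap\mathcal F_i^*,\qquad C\bullet W_{i+1}=0,\qquad\mathcal F_i\cap\{W_{i+1}\}^\perp=\mathcal F(H^i).$$

Since $H^i\subsetneq G^i$, the last face is strictly smaller than $\mathcal F_i$, so $W_{i+1}$ is not orthogonal to $\mathcal F_i$. On the other hand, $W_1,\dots,W_i$ are orthogonal to $\mathcal F_i$ by Step 4. Hence $W_{i+1}$ is outside their span. FRA may therefore choose $W_{i+1}$, and it obtains $\mathcal F_{i+1}=\mathcal F(H^i)=\mathcal F(G^{i+1})$. $\square$

The correctness of EMSSOSP, first proved in [5], follows as well. Every solution of (3) lies in $\mathcal A$, so it is orthogonal to $W_1,\dots,W_s$ and belongs to $\mathcal F(G^*)$. Hence the solutions of (3) for $G$ are exactly the solutions for $G^*$, padded with zeros.

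**Remark 3.4.** The proof uses admissibility only through (5) and the relations $\emptyset\ne B\subseteq K$ and $H=K\setminus B$. Thus FRA can reproduce any sequence of deletions with these properties, even if the last $H$ is empty. This allows more deletions than (4). For instance, $f=x^2$, $K=\{0,1,2\}$ and $B=\{0,2\}$ satisfy (5), although $B+B$ meets $F$.

We close with an example in which no diagonal reducing matrix can take the place of (8).

**Example 3.5.** Let $f=x_1^2+x_1^4+x_1^2x_2^2$ and $G=B\cup H$, where

$$B=\{(0,0),(0,1),(0,2)\},\qquad H=\{(1,0),(2,0),(1,1)\}.$$

The first coordinate is zero on $B+B$ and positive on $F$ and on $G+H$. Hence $(B,H,G)$ is admissible. The matrix (8) is $W=E_{(0,0)}+9E_{(0,2)}+9^4E_{(0,4)}$. It vanishes outside $B\times B$, and its $B\times B$ block is

$$\begin{pmatrix}1&0&9\\0&9&0\\9&0&6561\end{pmatrix}.$$

Let $W'$ be any matrix with which FRA passes from $\mathbb S^G_+$ to $\mathcal F(H)$ in one iteration. Its diagonal entry at $(0,1)$ is nonzero, since otherwise the new face would contain the matrix with a single entry $1$ in that position. Moreover, $W'\in\mathcal L$ is orthogonal to the direction space of $\mathcal A$, so it is a linear combination of the $E_\alpha$. Therefore

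$$W'_{(0,0),(0,2)}=W'_{(0,1),(0,1)}\ne0,$$

and $W'$ is not diagonal.

## REFERENCES

[1] G. Blekherman, F. Rincón, R. Sinn, C. Vinzant and J. Yu, "Moments, sums of squares, and tropicalization", arXiv:2203.06291.

[2] R. P. Boas, "The Stieltjes moment problem for functions of bounded variation", Bull. Amer. Math. Soc. 45 (1939) 399–404.

[3] J. M. Borwein and H. Wolkowicz, "Facial reduction for a cone-convex programming problem", J. Aust. Math. Soc. 30 (1981) 369–380.

[4] D. Drusvyatskiy and H. Wolkowicz, "The many faces of degeneracy in conic optimization", Found. Trends Optim. 3 (2017) 77–170.

[5] M. Kojima, S. Kim and H. Waki, "Sparsity in sums of squares of polynomials", Math. Program. 103 (2005) 45–62.

[6] J. Löfberg, "Pre- and post-processing sum-of-squares programs in practice", IEEE Trans. Automat. Control 54 (2009) 1007–1011.

[7] G. Pataki, "Strong duality in conic linear programming: facial reduction and extended duals", in Computational and Analytical Mathematics, 613–634, Springer, 2013.

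[8] F. Permenter and P. A. Parrilo, "Basis selection for SOS programs via facial reduction and polyhedral approximations", Proc. IEEE Conference on Decision and Control, 2014.

[9] B. Reznick, "Extremal psd forms with few terms", Duke Math. J. 45 (1978) 363–374.

[10] B. Reznick, "Forms derived from the arithmetic-geometric inequality", Math. Ann. 283 (1989) 431–464.

[11] P. Seiler, Q. Zheng and G. J. Balas, "Simplification methods for sum-of-squares programs", arXiv:1303.0714.

[12] H. Waki and M. Muramatsu, "A facial reduction algorithm for finding sparse SOS representations", Technical Report CS-09-02, The University of Electro-Communications, November 2009.

[13] H. Waki and M. Muramatsu, "An extension of the elimination method for a sparse SOS polynomial", J. Oper. Res. Soc. Japan 54 (2011).

[14] J. Yu, "Tropicalizing the positive semidefinite cone", arXiv:1309.6011.

## APPENDIX A. A PROOF OF THEOREM 2.2

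Call a finite set $S\subseteq\mathbb N^n$ *stable* if every $\beta\in S$ satisfies $2\beta\in F$ or $\beta\pm\delta\in S$ for some $\delta\ne0$. This is a variant of Reznick's mediated sets [10]. The vertex argument in Claim 1 also appears in [11, 12].

Let $G^*$ be the output of any run of EMSSOSP($G$) with $G\supseteq\bar G$. We show that $G^*$ is the largest stable set.

**Claim 1.** *Every stable set $S$ is contained in $\bar G$.*

*Proof:* A vertex $\beta$ of $\operatorname{conv}(S)$ is not the midpoint of two distinct points of $S$, so $2\beta\in F^e$. Hence $S\subseteq\frac12\operatorname{conv}(F^e)$. $\square$

**Claim 2.** *If $(B,H,K)$ is admissible and $S\subseteq K$ is stable, then $S\subseteq H$.*

*Proof:* Otherwise, choose $\beta\in S\cap B$ of largest norm. Since $2\beta\notin F$, we have $\beta\pm\delta\in S$ for some $\delta\ne0$. Both points lie in $B$ by (5), and one of them has larger norm than $\beta$ by (2). This is a contradiction. $\square$

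By Claims 1 and 2, $G^*$ contains every stable set, and in particular $\frac12F^e$. The latter set is nonempty. Indeed, write $f=\sum_jg_j^2$ and let $\gamma$ be the lexicographically largest exponent occurring in any $g_j$. Then $f_{2\gamma}=\sum_j(g_j)_\gamma^2>0$.

Suppose that $G^*$ is not stable. Then some $\beta\in G^*$ has $2\beta\notin F$ and is not the midpoint of two distinct points of $G^*$. The set $H=G^*\setminus\{\beta\}$ contains $\frac12F^e$, so it is nonempty, and $2\beta\notin G^*+H$. Thus $(\{\beta\},H,G^*)$ is admissible, contrary to the stopping rule.

Hence $G^*$ is the largest stable set. Since stability depends only on $F$, Theorem 2.2 follows. $\square$
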